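\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tilmu}{\widetilde{\mu}}
\DeclareMathOperator{\dive}{div}

\title{A short proof of $\Gamma$-convergence for time-discrete second-order variational mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Benamou, Carlier, Di Marino and Nenna on the $\Gamma$-convergence of time-discrete mean-field games with diffusion and quadratic Hamiltonian. The recovery sequence is obtained by delaying the limit curve and running the heat flow for the length of the delay. No estimate on entropy, Fisher information or moments is needed, and the initial measure may have infinite entropy.
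\end{abstract}

\textbf{Keywords:} Mean-field games, Fokker--Planck equation, $\Gamma$-convergence, heat semigroup, Hopf--Cole transform.

\medskip

\textbf{MS Classification:} 49J45, 49N80, 35Q84.

\section{Introduction}

In the theory of Lasry and Lions \cite{LL}, potential mean-field games with diffusion and quadratic Hamiltonian correspond to the minimization of
\begin{equation}\label{mfg}
\frac12\int_0^T\!\!\int_{\R^d}|v_t|^2\dd\mu_t\dd t+\int_0^TF(\mu_t)\dd t+G(\mu_T)
\end{equation}
among solutions of the Fokker--Planck equation
\begin{equation}\label{fp}
\partial_t\mu-\tfrac12\Delta\mu+\dive(\mu v)=0
\end{equation}
that start from a given $\rho_0$. Benamou, Carlier, Di Marino and Nenna \cite{BCDN} discretize this problem with a time step $h=T/N$, charging each step the least kinetic energy needed to make it. This cost is a Schr\"odinger bridge cost \cite{CGP,GLR}, which makes the discrete problem accessible to the Sinkhorn algorithm. Their main theorem \cite[Theorem 4.3]{BCDN} states that the discrete functionals $\Gamma$-converge to \eqref{mfg}. The purpose of this note is to prove that theorem in a simpler way.

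\smallskip

The main difficulty is the recovery sequence. One cannot just sample $\mu$ at the times $kh$, because $t\mapsto F(\mu_t)$ is merely integrable. Shifting the grid repairs the running cost, but the first and last steps then have the wrong duration, and running \eqref{fp} at another speed changes its diffusion coefficient. In \cite{BCDN}, which contains the only proof we know, this defect is turned into a drift. Controlling that drift requires moment and entropy bounds, integrability of the Fisher information and continuity of the entropy in time. The lower bound in \cite{BCDN} also relies on entropy estimates, together with weak compactness and a semicontinuity theorem for functionals of measures.

\smallskip

Our observation is that the defect can be cancelled exactly. Let $P_s=e^{s\Delta/2}$. If $\mu$ solves \eqref{fp} and $\theta$ is increasing with $\theta(t)\le t$, then
\begin{equation}\label{idea}
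t\longmapsto P_{t-\theta(t)}\,\mu_{\theta(t)}
\end{equation}
solves an equation of the same form, because its diffusion coefficient is $\frac12\theta'+\frac12(1-\theta')=\frac12$. This remains true where the delay $t-\theta(t)$ decreases. We can therefore fall behind during the first step, catch up during the last one, and arrive exactly at $\mu_T$. The heat flow only lowers the kinetic energy and the local part of $F$. For the lower bound, one Hopf--Cole inequality replaces all the a priori estimates.

\smallskip

Several ingredients are borrowed. Averaging over time shifts is already used in \cite{BCDN}, and selecting a good shift is a classical way of approximating a Lebesgue integral by Riemann sums. Heat regularization with a time-dependent parameter was used to build recovery sequences in small noise limits by Baradat and Monsaingeon \cite{BM}, see also \cite{MTV}. Lavenant and Santambrogio \cite{LS} use the heat flow in the time discretization of first-order games. Rescalings combined with Gaussian regularization appear in \cite[Lemmas 5 and 6]{BCHLV}, for problems where the diffusion coefficient is controlled. The duality argument in the lower bound follows Dawson and G\"artner \cite{DG}; see Kraaij \cite{Kraaij} for a general Hamilton--Jacobi approach to $\Gamma$-convergence on path spaces. What we believe to be new is the use of \eqref{idea} as a recovery sequence. No result of these papers is used in our proofs.

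\smallskip

Section \ref{sec-prel} fixes the setting. Section \ref{sec-disc} defines the discrete problem and bounds the cost of one step from below and from above. The theorem is proved in Section \ref{sec-main}. Section \ref{sec-general} is a complement on costs that the theorem of \cite{BCDN} does not include.

\section{Preliminaries}\label{sec-prel}

Let $\PP_2(\R^d)$ be the space of probability measures with finite second moment, with the Wasserstein distance $\W_2$. Measures $\rho\ll\Leb^d$ are identified with their densities. For $s>0$, $P_s$ is the convolution with $p_s(x)=(2\pi s)^{-d/2}e^{-|x|^2/2s}$, and $P_0$ is the identity. Adding an independent Gaussian variable shows that $\W_2(P_s\rho,\rho)\le\sqrt{sd}$.

A \emph{solution on $[a,b]$} is a pair $(\mu,v)$, where $(\mu_t)_{t\in[a,b]}$ is a $\W_2$-continuous curve, $v\in L^2(\mathrm d\mu_t\dd t;\R^d)$, and \eqref{fp} holds in the sense of distributions. Its \emph{energy} is $\frac12\int_a^b\int|v_t|^2\dd\mu_t\dd t$. By the usual cut-off and mollification of test functions, a solution satisfies
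\begin{equation}\label{weak}
\int\varphi_b\dd\mu_b-\int\varphi_a\dd\mu_a=\int_a^b\!\!\int\big(\partial_t\varphi+\tfrac12\Delta\varphi+v\cdot\nabla\varphi\big)\dd\mu_t\dd t
\end{equation}
whenever $\varphi,\partial_t\varphi,\nabla\varphi,\nabla^2\varphi$ are continuous and bounded on $[a,b]\times\R^d$.

For $\nu_0,\nu_1\in\PP_2(\R^d)$ and $h>0$, let $\FP_h(\nu_0,\nu_1)$ be the infimum of the energies of the solutions on $[0,h]$ that go from $\nu_0$ to $\nu_1$. Fix $T>0$ and $\rho_0\in\PP_2(\R^d)$, and let $\A_{\rho_0}$ be the set of $\W_2$-continuous curves $(\mu_t)_{t\in[0,T]}$ with $\mu_0=\rho_0$. For $\mu\in\A_{\rho_0}$ set
\begin{align*}
\E(\mu)&:=\inf\Big\{\frac12\int_0^T\!\!\int|v_t|^2\dd\mu_t\dd t\;:\;(\mu,v)\text{ is a solution on }[0,T]\Big\},\\
\CC(\mu)&:=\int_0^TF(\mu_t)\dd t+G(\mu_T),
\end{align*}
with $\inf\emptyset=+\infty$. When $\E(\mu)$ is finite the infimum is attained, since the admissible $v$ form a closed affine subspace of $L^2(\mathrm d\mu_t\dd t;\R^d)$.

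The costs have the form $F=F_1+F_2$ and $G=G_1+G_2$, where
\begin{itemize}
\item each of $F_1$ and $G_1$ is a \emph{local cost}, that is, a functional
\[
\Phi(\rho)=\begin{cases}\int_{\R^d}L(\rho(x))\dd x&\text{if }\rho\ll\Leb^d,\\+\infty&\text{otherwise,}\end{cases}
\]
with $L:[0,\infty)\to[0,+\infty]$ convex, lower semicontinuous and $L(0)=0$;
\item $F_2,G_2:\PP_2(\R^d)\to[0,\infty)$ are $\W_2$-continuous.
\end{itemize}
These are the hypotheses of \cite{BCDN}, except that there the integrands are also finite and continuous, and $\rho_0$ has finite entropy. Since $L$ need not be superlinear, a local cost may fail to be lower semicontinuous at singular measures. The following will be enough.

\begin{lem}\label{lem-local}
Let $\Phi$ be a local cost.
\begin{itemize}
\item[(i)] $\Phi(P_s\rho)\le\Phi(\rho)$ for all $\rho\in\PP_2(\R^d)$ and $s>0$.
\item[(ii)] If $\rho_n\to\rho$ in $\W_2$ and $\rho\ll\Leb^d$, then $\Phi(\rho)\le\liminf_n\Phi(\rho_n)$.
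\end{itemize}
\end{lem}

\begin{proof}
In (i) we may assume $\rho\ll\Leb^d$, and we integrate Jensen's inequality $L(P_s\rho)\le P_s(L(\rho))$. In (ii), $P_s\rho_n\to P_s\rho$ pointwise for each $s>0$, so Fatou's lemma and (i) give $\Phi(P_s\rho)\le\liminf_n\Phi(\rho_n)$. As $s\to0$ we have $P_s\rho\to\rho$ almost everywhere, and we apply Fatou's lemma again.
\end{proof}

\section{Time discretization}\label{sec-disc}

\subsection{Discretization}

Let $N\ge2$ and $h=T/N$. Let $\A^N_{\rho_0}$ be the set of $\mu^N=(\mu^N_0,\dots,\mu^N_N)\in\PP_2(\R^d)^{N+1}$ with $\mu^N_0=\rho_0$. The discrete functionals of \cite{BCDN} are
\[
\E^N(\mu^N):=\sum_{k=0}^{N-1}\FP_h(\mu^N_k,\mu^N_{k+1}),\qquad
\CC^N(\mu^N):=h\sum_{k=1}^{N-1}F(\mu^N_k)+G(\mu^N_N).
\]
Put $\tilmu^N_0=\rho_0$ and $\tilmu^N_t=\mu^N_k$ for $t\in((k-1)h,kh]$, so that
\begin{equation}\label{cn}
\CC^N(\mu^N)=\int_0^{T-h}F(\tilmu^N_t)\dd t+G(\tilmu^N_T).
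\end{equation}
As in \cite{BCDN}, $\mu^N\to\mu$ means that $\sup_{t\in[0,T]}\W_2(\tilmu^N_t,\mu_t)\to0$.

\subsection{Two bounds on the cost of one step}

In this subsection $h$ is any positive number.

\begin{lem}\label{lem-lower}
For $\nu_0,\nu_1\in\PP_2(\R^d)$ and $f\in C_c^\infty(\R^d)$,
\begin{equation}\label{hc}
\int f\dd\nu_1-\int\log(P_he^f)\dd\nu_0\le\FP_h(\nu_0,\nu_1).
\end{equation}
In particular, if $\FP_h(\nu_0,\nu_1)<\infty$ then $\nu_1\ll\Leb^d$.
\end{lem}

\begin{proof}
The function $\varphi_t=\log(P_{h-t}e^f)$ is smooth, bounded with bounded derivatives, and solves $\partial_t\varphi+\frac12\Delta\varphi=-\frac12|\nabla\varphi|^2$. For any solution going from $\nu_0$ to $\nu_1$, the integrand in \eqref{weak} is thus $v\cdot\nabla\varphi-\frac12|\nabla\varphi|^2\le\frac12|v|^2$. This proves \eqref{hc}.

Let $K$ be compact with $\Leb^d(K)=0$, and let $\lambda>0$. Take $f_n\in C_c^\infty(\R^d)$ with $0\le f_n\le\lambda$ and $f_n\to\lambda\mathbf 1_K$ pointwise. Then $\log(P_he^{f_n})\to0$ pointwise and boundedly, so \eqref{hc} gives $\lambda\,\nu_1(K)\le\FP_h(\nu_0,\nu_1)$. If the right-hand side is finite, letting $\lambda\to\infty$ yields $\nu_1(K)=0$, and $\nu_1\ll\Leb^d$ by inner regularity.
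\end{proof}

The next lemma is the precise form of \eqref{idea}.

\begin{lem}\label{lem-upper}
Let $(\mu,v)$ be a solution on $[a,b]$, $a<b$, and let $e(t):=\frac12\int|v_t|^2\dd\mu_t$. Let $\alpha,\beta\ge0$, not both zero, satisfy $(b+\beta)-(a+\alpha)=h$. Then
\[
\FP_h(P_\alpha\mu_a,P_\beta\mu_b)\le\frac{b-a}{h}\int_a^be(t)\dd t .
\]
\end{lem}

\begin{proof}
Let $\theta$ and $\sigma$ be the affine functions on $[0,h]$ that go from $a$ to $b$ and from $\alpha$ to $\beta$ respectively. Then $\theta'=(b-a)/h$, $\theta'+\sigma'=1$, and $\sigma>0$ on $(0,h)$. Set
\begin{equation}\label{curve}
\eta_t:=P_{\sigma(t)}\mu_{\theta(t)},\qquad m_t:=\theta'(t)\,P_{\sigma(t)}\big(v_{\theta(t)}\mu_{\theta(t)}\big).
\end{equation}
The curve $\eta$ is $\W_2$-continuous, joins $P_\alpha\mu_a$ to $P_\beta\mu_b$, and satisfies
\begin{equation}\label{chain}
\partial_t\eta+\dive m=\tfrac12(\theta'+\sigma')\Delta\eta .
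\end{equation}
Indeed, given $\varphi\in C_c^\infty((0,h)\times\R^d)$, define $\psi$ on $[a,b]\times\R^d$ by $\psi_{\theta(t)}=P_{\sigma(t)}\varphi_t$. At $r=\theta(t)$ we have $\nabla\psi=P_\sigma\nabla\varphi$ and
\[
\theta'\,\big(\partial_r\psi+\tfrac12\Delta\psi\big)=P_{\sigma}\big(\partial_t\varphi+\tfrac12(\theta'+\sigma')\Delta\varphi\big).
\]
Since $P_\sigma$ is symmetric, \eqref{weak} for $\psi$ becomes \eqref{chain} tested against $\varphi$ after the change of variable $r=\theta(t)$.

As $\theta'+\sigma'=1$ and $\eta_t>0$ for $0<t<h$, the pair $(\eta,m/\eta)$ solves \eqref{fp}. The Cauchy--Schwarz inequality gives $|P_\sigma(v\mu)|^2\le P_\sigma\mu\cdot P_\sigma(|v|^2\mu)$ pointwise, whence
\begin{equation}\label{cs}
\frac12\int\frac{|m_t|^2}{\eta_t}\dd x\le\theta'(t)^2\,e(\theta(t)).
\end{equation}
Integrating over $(0,h)$ concludes the proof.
\end{proof}

\section{$\Gamma$-convergence}

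\subsection{The convergence theorem}\label{sec-main}

\begin{thm}\label{main}
Let $\rho_0\in\PP_2(\R^d)$. As $N\to\infty$, the functionals $\E^N+\CC^N$ on $\A^N_{\rho_0}$ $\Gamma$-converge to $\E+\CC$ on $\A_{\rho_0}$. That is, for every $\mu\in\A_{\rho_0}$:
\begin{itemize}
\item[(a)] if $\mu^N\to\mu$, then $\liminf_N(\E^N+\CC^N)(\mu^N)\ge(\E+\CC)(\mu)$;
\item[(b)] there exist $\mu^N\to\mu$ with $\limsup_N(\E^N+\CC^N)(\mu^N)\le(\E+\CC)(\mu)$.
\end{itemize}
\end{thm}

\begin{proof}
By restriction, $\FP_t(\rho_0,\mu_t)\le\E(\mu)$ for $0<t\le T$. Lemmas \ref{lem-lower} and \ref{lem-local}(ii) therefore show that
\begin{equation}\label{lsc}
\begin{gathered}
\text{if }\E(\mu)<\infty,\text{ then for every }t\in(0,T],\\
F\text{ and }G\text{ are lower semicontinuous at }\mu_t .
\end{gathered}
\end{equation}
In particular $t\mapsto F(\mu_t)$ is then measurable.

\medskip

\emph{The $\Gamma$-liminf inequality.} All terms are nonnegative, so we may assume that $\ell:=\liminf_N\E^N(\mu^N)$ is finite. Let $\varphi\in C_c^\infty((0,T)\times\R^d)$ and
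\[
\HH\varphi:=\partial_t\varphi+\tfrac12\Delta\varphi+\tfrac12|\nabla\varphi|^2=e^{-\varphi}\big(\partial_t+\tfrac12\Delta\big)e^{\varphi}.
\]
The function $r\mapsto P_re^{\varphi_{t+r}}(x)$ is bounded away from zero and has bounded first and second derivatives, uniformly in $(t,x)$. Taylor's formula for its logarithm gives
\[
\log(P_he^{\varphi_{t+h}})=\varphi_t+h(\HH\varphi)_t+O(h^2)
\]
uniformly in $(t,x)$. Apply \eqref{hc} to $(\mu^N_k,\mu^N_{k+1})$ with $f=\varphi_{(k+1)h}$, and sum over $k$. The terms $\int\varphi_{kh}\dd\mu^N_k$ cancel, leaving
\[
\E^N(\mu^N)\ge-h\sum_{k=0}^{N-1}\int(\HH\varphi)_{kh}\dd\mu^N_k+O(h).
\]
Since $\HH\varphi$ is Lipschitz, replacing $\mu^N_k$ by $\mu_{kh}$ changes the right-hand side by $o(1)$, and we obtain a Riemann sum of a continuous function. In the limit,
\[
\Lambda(\varphi):=-\int_0^T\!\!\int\big(\partial_t\varphi+\tfrac12\Delta\varphi\big)\dd\mu_t\dd t\le\ell+\tfrac12\|\nabla\varphi\|^2,
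\]
where $\|\cdot\|$ is the norm of $L^2(\mathrm d\mu_t\dd t;\R^d)$. Applying this to all real multiples of $\varphi$ gives $|\Lambda(\varphi)|\le\sqrt{2\ell}\,\|\nabla\varphi\|$. By the Riesz representation theorem there is $v$ with $\|v\|^2\le2\ell$ and $\Lambda(\varphi)=\int_0^T\!\int v\cdot\nabla\varphi\dd\mu_t\dd t$ for all $\varphi$. This is \eqref{fp}, so $\E(\mu)\le\ell$.

Now \eqref{lsc} applies, and Fatou's lemma in \eqref{cn} gives $\liminf_N\CC^N(\mu^N)\ge\CC(\mu)$. This proves (a).

\medskip

\emph{The $\Gamma$-limsup inequality.} If $(\E+\CC)(\mu)=+\infty$, take $\mu^N_k=\mu_{kh}$. Otherwise let $v$ be optimal for $\E(\mu)$ and let $e(t)=\frac12\int|v_t|^2\dd\mu_t$. Since
\[
\frac1h\int_0^h\Big(h\sum_{k=1}^{N-1}F_1(\mu_{kh-s})\Big)\dd s=\int_0^{T-h}F_1(\mu_t)\dd t,
\]
there is a delay $s=s_N\in(0,h)$ such that
\begin{equation}\label{shift}
h\sum_{k=1}^{N-1}F_1(\mu_{kh-s})\le\int_0^TF_1(\mu_t)\dd t .
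\end{equation}
We define
\begin{equation}\label{recovery}
\mu^N_0:=\rho_0,\qquad\mu^N_k:=P_s\,\mu_{kh-s}\quad(1\le k\le N-1),\qquad\mu^N_N:=\mu_T .
\end{equation}
If $\omega$ is the modulus of continuity of $\mu$, then $\W_2(\tilmu^N_t,\mu_t)\le\sqrt{hd}+\omega(h)$ for all $t$. Hence $\mu^N\to\mu$.

The terminal cost of $\mu^N$ is $G(\mu_T)$. By Lemma \ref{lem-local}(i) and \eqref{shift},
\[
h\sum_{k=1}^{N-1}F_1(\mu^N_k)\le\int_0^TF_1(\mu_t)\dd t .
\]
Since $F_2$ is continuous and $\{\mu_t:0\le t\le T\}$ is compact, $F_2(\tilmu^N_t)\to F_2(\mu_t)$ uniformly in $t$. Therefore $\limsup_N\CC^N(\mu^N)\le\CC(\mu)$.

Finally we apply Lemma \ref{lem-upper} to each step of \eqref{recovery}, with the following data:
\[
\begin{array}{c|c|c|c}
\text{step }k\to k+1&[a,b]&(\alpha,\beta)&(b-a)/h\\\hline
k=0&[0,\;h-s]&(0,s)&\le1\\
1\le k\le N-2&[kh-s,\;(k+1)h-s]&(s,s)&=1\\
k=N-1&[T-h-s,\;T]&(s,0)&\le2
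\end{array}
\]
These intervals cover $[0,T]$ and have disjoint interiors, so
\[
\E^N(\mu^N)\le\E(\mu)+\int_{T-2h}^Te(t)\dd t .
\]
The last integral tends to $0$ because $e\in L^1(0,T)$. This proves (b).
\end{proof}

\begin{rem}
Since $L$ may take the value $+\infty$, Theorem \ref{main} includes hard congestion constraints $\rho\le\overline\rho$, with $\overline\rho$ a constant.
\end{rem}

\subsection{More general costs}\label{sec-general}

Lemma \ref{lem-local}(i) uses that $L$ is convex and independent of $x$. A remark in \cite{BCDN} points out that costs depending on $x$ can be treated too. For completeness, we show that a variant of \eqref{curve} handles such costs, and also nonconvex ones. The heat flow is now undone within each step, and the delay is built up over many steps.

\begin{prop}
Theorem \ref{main} holds for all Borel $F,G:\PP_2(\R^d)\to[0,+\infty]$ that are $\W_2$-lower semicontinuous at every $\rho\ll\Leb^d$.
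\end{prop}

\begin{proof}
Property \eqref{lsc} and the proof of (a) are unchanged. For (b), let $(\E+\CC)(\mu)<\infty$ and let $v$ and $e$ be as above. We claim that if $[a,b]\subset[0,T]$ has length $(1+\delta)h$ with $|\delta|\le\frac14$, then
\begin{equation}\label{dilate}
\FP_h(\mu_a,\mu_b)\le4\int_a^be(t)\dd t+3d\,\delta^2 .
\end{equation}
Put $\sigma(t)=t(h-t)/(2h)$ and $c=12\delta/h$, and define $\theta$ by $\theta(0)=a$ and $\theta'=1-\sigma'+c\sigma$. Then $\frac18\le\theta'\le2$, and $\theta(h)=b$ because $\int_0^h\sigma=h^2/12$. The proofs of \eqref{chain} and \eqref{cs} apply to these $\theta$ and $\sigma$ without change. Thus the curve $\eta$ of \eqref{curve} joins $\mu_a$ to $\mu_b$ and solves \eqref{fp} with velocity $(m-\frac12c\sigma\nabla\eta)/\eta$. By Cauchy--Schwarz, $\int|\nabla\eta_t|^2/\eta_t\le\int|\nabla p_\sigma|^2/p_\sigma=d/\sigma$. The energy is therefore at most $\int_0^h\big(2\theta'^2e(\theta)+\frac d4c^2\sigma\big)\dd t$, which gives \eqref{dilate}.

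For large $N$, choose integers $M=M_N\to\infty$ with $4\le M\le N/2$ such that
\[
M\int_J\big(e(t)+F(\mu_t)\big)\dd t\to0,\qquad J:=[0,Mh]\cup[T-(M+1)h,T].
\]
This is possible because the convergence holds for each fixed $M$. For $s\in(0,h)$ and $0\le k\le N$, set $\chi_k=\min(k,N-k,M)/M$ and $\mu^N_k=\mu_{kh-s\chi_k}$. Whatever the choice of $s=s_N$, we have $\mu^N_0=\rho_0$, $\mu^N_N=\mu_T$ and $\mu^N\to\mu$. For $1\le k\le N-1$,
\[
\int_0^hF(\mu_{kh-s\chi_k})\dd s\le\frac1{\chi_k}\int_{(k-1)h}^{kh}F(\mu_t)\dd t .
\]
Here $1/\chi_k\le M$, and $\chi_k=1$ unless $[(k-1)h,kh]\subset J$. Summing over $k$, we find $s$ such that
\[
\CC^N(\mu^N)\le\CC(\mu)+M\int_JF(\mu_t)\dd t .
\]
The first $M$ and the last $M$ steps correspond to intervals in $J$ with $|\delta|\le1/M$, and we bound them by \eqref{dilate}. The other steps correspond to intervals of length $h$, on which $(\mu,v)$ itself is a competitor. Hence
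\[
\E^N(\mu^N)\le\E(\mu)+3\int_Je(t)\dd t+\frac{6d}{M},
\]
and (b) follows.
\end{proof}

\end{document}
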